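# Minimax Regret of Decentralized Multi-agent Bandits with Heterogeneous Rewards on Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M$ clients that face $K$-armed bandits with different rewards and communicate over a time-varying random graph for $T$ steps. Each client is judged by the reward averaged over all clients. We determine how the law of the graphs governs the minimax regret.

Suppose that edges appear independently, with arbitrary probabilities. Up to logarithmic factors and the trivial cap $T$, the regret is then the centralized rate $\sqrt{KT/M}$ plus a network term. That term is the flooding time $D$ for stochastic rewards, and $\sqrt{DT}$ against an adversary who watches the graphs. Against the standard oblivious adversary it is a new quantity $\Lambda$, which measures how often news from a set of clients arrives unusually early. The characterization by $\Lambda$ extends to every stationary graph process, up to an additive $\tilde O(D)$.

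On Erdős–Rényi graphs with any link probability $c$, the oblivious minimax regret is $\tilde\Theta(\sqrt{(1+K/M)T}+1/(Mc))$. Link failures therefore cost only an additive term, and messages of $O(K)$ numbers suffice. Link failures on a fixed graph of diameter $d$ cost $T^{(d-1)/(2d-1)}c^{-d/(2d-1)}$.

## 1 Introduction

In a multi-armed bandit (MAB), a player repeatedly pulls an arm, sees only that arm's reward, and competes with the best fixed arm. In decentralized multi-agent MAB, several clients play at once and talk only to their neighbors. When rewards are heterogeneous, an arm is valued by its average reward over all clients (Zhu et al., 2021). No client can learn this average alone, so the central question is how much regret the network causes.

Xu and Klabjan (2023a) posed this problem on random time-varying graphs, with stochastic rewards. They obtained regret of order $\log T$ and $\sqrt T\log T$ on uniformly random connected graphs, and on Erdős–Rényi (E-R) graphs whose link probability exceeds a threshold above $1/2$. Liu et al. (2025) allowed any link probability on any connected base graph. Their upper bound involves the algebraic connectivity, while their lower bound does not involve the network. The lower bounds of Xu and Klabjan (2023b) do not track link probabilities either. Peng (2026) uses the flooding time for non-stationary rewards and proves a lower bound on one family of graphs.

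For adversarial rewards on a fixed graph, Yi and Vojnović (2023) proved regret of order $T^{2/3}$. Qiu, Zhang and Cesa-Bianchi (2026) improved this to $\tilde O(\sqrt{(\rho^{-1/2}+K/M)T})$, where $\rho$ is the spectral gap, and matched it on a particular family of graphs. In decentralized online convex optimization a network factor also multiplies $\sqrt T$, both on fixed graphs (Wan et al., 2024; Yang et al., 2026) and on random ones (Lei et al., 2020; Achddou et al., 2024).

These results suggest that a network acts like a feedback delay $D$, which costs $D$ for stochastic rewards and $\sqrt{DT}$ for adversarial rewards (Joulani et al., 2013). We show that the second prediction fails on random networks. What matters is the probability that news arrives early, even when that probability is polynomially small. The resulting quantity $\Lambda$, defined in (1), gives upper and lower bounds for every stationary graph process. They match up to logarithms whenever $T\ge D^2$. For independent edges they match at every horizon, and we also determine the stochastic and graph-aware rates. This class contains fixed graphs, E-R graphs, stochastic block models and the model of Liu et al. To our knowledge, matching bounds on the network cost were not available even for E-R graphs.

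Our algorithm has a slow part and a fast part. The slow part runs two interleaved copies of exponential weights on pooled data, as in Qiu et al. (2026), following Weinberger and Ordentlich (2002). It loses when rewards have a trend within a block. In the fast part, a client occasionally copies an arm that recently paid off for someone it has heard from. We weight these reports by a maximum flow, and show that copying earns back what the slow part loses. The corresponding minimum cut is the set of clients on which the lower bound hides its signal.

Copying successful actions goes back to Schlag (1998); see also Celis et al. (2017). Reweighting randomly collected reports is the subject of Horvitz and Thompson (1952) and Chen et al. (2020). Trends in arbitrary sequences are exploited by Kapralov and Panigrahy (2011) and Drucker (2013).

Section 2 gives the model and the main algorithm, and Section 3 states the results. Complete proofs are in the appendix.

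## 2 Problem Formulation and Methodologies

### 2.1 Problem Formulation

Let $M,K,T\ge2$. The network is a stationary sequence $G_1,G_2,\dots$ of random undirected graphs on $[M]$. At step $t$, client $m$ has a reward vector $r^m(t)\in[0,1]^K$. It pulls an arm $a_m^t$ and sees only that coordinate. It then learns its neighbors in $G_t$ and sends each of them a message. Messages are simultaneous, so information moves one hop per step. Clients know $M,K,T$ and the law of the network. Messages may have any length unless we say otherwise.

The global reward vector is $r(t)=\frac1M\sum_m r^m(t)$, and the regret of client $m$ is
$$R_T^m=\mathbb E\Big[\max_i\sum_{t=1}^T r_i(t)-\sum_{t=1}^T r_{a_m^t}(t)\Big].$$
As in Liu et al. (2025) and Qiu et al. (2026), a pull is credited with its global reward. The formula displayed by Xu and Klabjan (2023a) credits the local reward instead.

We say that $j$ *reaches* $m$ in $[u,v]$ if there are clients $j=j_{u-1},j_u,\dots,j_v=m$ such that each $j_t$ equals $j_{t-1}$ or is adjacent to it in $G_t$. Let $S_m[u,v]$ be the set of such $j$. For an empty interval it is $\{m\}$. For $A\subseteq[M]$, put
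$$h_s(A,m)=\mathbb P\big(S_m[1,s]\cap A\neq\emptyset\big).$$
This is the probability that $m$ hears from $A$ within $s$ steps.

Our bounds use three quantities. The *centralized rate* is $R_0=\sqrt{KT/M}$. The *flooding time*, which may be infinite, is
$$D=\min\big\{s\ge1:\ \mathbb P(S_m[1,s]=[M]\text{ for all }m)\ge1-T^{-2}\big\}.$$
The third is
$$\Lambda=\max_{\substack{m,\ A\ne\emptyset,\ 1\le s\le T\\ h_{s-1}(A,m)\le1/2}}\ \frac{|A|}{M}\,\min\Big\{\sqrt{sT},\ \frac{s}{h_{s-1}(A,m)}\Big\},\tag{1}$$
where $s/0=\infty$. Clearly $\Lambda\le T$. Taking $s=1$ and $A=[M]\setminus\{m\}$ gives $\Lambda\ge\sqrt T/2$.

We write $x\lesssim y$ when $x\le Cy$ for a universal constant $C$.

### 2.2 Algorithms

#### 2.2.1 Polls

The clients that $m$ has recently heard from may be an unrepresentative sample, so $m$ reweights them. For $1\le s<T$, an *$s$-step poll* assigns to each value $S$ of $S_m[1,s]$ a vector $w^{m,s}(S)\in\mathbb R_+^M$ supported on $S$. Writing $y=\mathbb E\,w^{m,s}(S_m[1,s])$, we require
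$$|w^{m,s}(S)|_1\le2+\frac\Lambda s,\qquad y_j\le\frac1M\ \text{ for all }j,\qquad\sum_j\Big(\frac1M-y_j\Big)\le\frac{\Lambda}{\sqrt{sT}}.\tag{2}$$
Proposition 1 shows that such polls always exist.

#### 2.2.2 Main Algorithm

Let $B$ be the least power of two with $B\ge D$. Divide time into blocks $I_1,I_2,\dots$ of length $B$, the last possibly shorter. Define
$$\mathcal L=\{1,2,4,\dots,2B\},\qquad L=|\mathcal L|,\qquad f(k)=\sum_{s\in\mathcal L}(1-k/s)_+,$$
$$\eta=\min\Big\{\sqrt{\frac{M\ln K}{KT}},\ \frac1{32L(2B+L\Lambda)}\Big\},\qquad\gamma=32\eta.$$
For $k\ge1$, let $s(k)$ be the largest power of two not exceeding $k$.

**Algorithm 1 (Poll and Imitate).** Let $p_1$ and $p_2$ be uniform on $[K]$. At step $t\in I_b$, client $m$ tosses a fair coin.

**Probe.** On heads, it pulls $a\sim p_b$ and sets $X_t^m=r_a^m(t)e_a$, where $e_a$ is a unit vector. On tails it sets $X_t^m=0$.

**Imitation.** On tails, it computes
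$$Z=\gamma\sum_{u\in I_b,\ u<t}f(t-u)\sum_j w_j^{m,s(t-u)}\big(S_m[t-s(t-u),\,t-1]\big)\,X_u^j\tag{3}$$
and pulls an arm from $q=(1-|Z|_1)p_b+Z$.

**Transmission.** It records its coin, arm and reward, and forwards all records it holds.

**Update.** Before block $b+2$, it computes
$$\hat\ell_b(i)=\frac2M\sum_{t\in I_b}\sum_j\frac{\mathbf 1\{j\text{ probes arm }i\text{ at }t\}\,(1-r_i^j(t))}{p_b(i)},\qquad p_{b+2}(i)\propto p_b(i)e^{-\eta\hat\ell_b(i)}.\tag{4}$$
If a record needed for (4) is missing, it plays arbitrarily from then on.

The client can evaluate (3). Indeed, $j\in S_m[t-s,t-1]$ exactly when $m$ holds the records of $j$ through step $t-s$, and $u\le t-s(t-u)$. Moreover, $q$ is a probability vector, because $Z\ge0$ and
$$|Z|_1\le\gamma L\sum_{s\in\mathcal L,\ s<B}s\Big(2+\frac\Lambda s\Big)\le\gamma L(2B+L\Lambda)\le1.$$

## 3 Regret Analyses

### 3.1 Model Assumptions

We consider three kinds of rewards.

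**Stochastic.** The vectors $r^m(t)$ are independent of one another and of the graphs, and are identically distributed in $t$. Let $\mu_i=\mathbb E\,r_i(t)$ and $\Delta_i=\max_k\mu_k-\mu_i$. Here $R_T^m$ denotes the usual pseudo-regret $\mathbb E\sum_t\Delta_{a_m^t}$.

**Oblivious.** The rewards form an arbitrary table, fixed in advance with knowledge of the algorithm and the law of the network.

**Graph-aware.** The rewards at step $t$ may also depend on $G_1,\dots,G_{t-1}$, but not on the clients' random choices.

Let $R^{\rm sto}\le R^{\rm obl}\le R^{\rm aw}$ be the corresponding values of $\inf_{\text{algorithm}}\sup_{\text{rewards}}\max_mR_T^m$.

The network has *independent edges* if each pair $\{j,m\}$ is present with its own probability $c_{jm}\in[0,1]$, independently across pairs and steps.

### 3.2 Regret Analyses

Our main theorem allows arbitrary dependence between edges and over time.

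**Theorem 1.** *For every stationary network,*
$$\min\{T,\ R_0+\Lambda\}\ \lesssim\ R^{\rm obl}\ \lesssim\ R_0\sqrt{\ln K}+\Lambda\ln K\ln^2(2D)+D\ln K\ln(2D).$$
*Algorithm 1 attains the upper bound. In particular, $R^{\rm obl}=\tilde\Theta(\min\{T,R_0+\Lambda\})$ whenever $T\ge D^2$.*

*Proof sketch.* For the lower bound, the clients in $A$ receive a fresh random sign every $s$ steps. Over $n$ signs, the best arm gains order $s\sqrt n\,|A|/M$. Client $m$ gains at most order $snh\,|A|/M$, where $h=h_{s-1}(A,m)$. Optimizing over $n$ gives (1).

For the upper bound, the expected profit from imitation is a quadratic form in the rewards. The kernel $f$ makes its main part a sum of squares over all time scales. The largest scale pays for the slow updates, and the smaller scales absorb the bias of the polls.

For stochastic rewards, delayed elimination suffices. The method is standard (Even-Dar et al., 2006; Lancewicki et al., 2021), and we include it to complete Theorem 3.

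**Theorem 2.** *For every stationary network with stochastic rewards, one algorithm guarantees for every client*
$$R_T^m\lesssim\min\Big\{\sum_{i:\Delta_i>0}\frac{\ln(MKT)}{M\Delta_i},\ R_0\sqrt{\ln(MKT)}\Big\}+D\ln K.$$

For independent edges, all three problems are settled at every horizon.

**Theorem 3.** *For every network with independent edges and all $M,K,T\ge2$, each minimax regret is within a factor $O(\ln K\ln^2(MT))$ of the value below.*

| Rewards | Minimax regret |
|---|---|
| Stochastic | $\min\{T,\ \sqrt{KT/M}+D\}$ |
| Oblivious | $\min\{T,\ \sqrt{KT/M}+\Lambda\}$ |
| Graph-aware | $\min\{T,\ \sqrt{KT/M}+\sqrt{DT}\}$ |

*Proof sketch.* Slow flooding could be caused by a single client, which carries only a $1/M$ share of the objective. The lower bounds need a constant share to stay hidden. We show that if every client quickly hears from every quarter of the network, then any two clients soon hear from a common client. For independent edges, this implies fast flooding.

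The oblivious rate has exponents that do not occur on fixed graphs.

**Corollary 1.** *Let $H$ be a connected graph on $[M]$ of diameter $d$. Keep each of its edges independently with probability $c\in(0,1]$ at each step. Up to factors depending only on $M$, the quantity $\Lambda$ equals*
$$\min\Big\{T,\ \sqrt T+T^{\frac{d-1}{2d-1}}c^{-\frac d{2d-1}}\Big\}.$$

For example, a server with intermittently connected clients has $d=2$ and pays $T^{1/3}c^{-2/3}$. When $c^{-1}\ll T\ll c^{-4}$, this is much larger than $\sqrt T+1/c$ and much smaller than $\sqrt{T/c}$.

In the two graph models of Xu and Klabjan (2023a), symmetry gives a simpler algorithm and a sharper bound.

**Theorem 4.** *Let the $G_t$ be i.i.d. E-R graphs with any link probability $c\in(0,1]$, and let the rewards be oblivious. An algorithm whose messages consist of $K+3$ numbers guarantees for every client*
$$R_T^m\le4\sqrt{\Big(1+\frac KM\Big)T\ln K}+O\Big(\Big(1+\frac1{Mc}\Big)\ln K\ln(MKT)\Big).$$
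*Conversely, $R^{\rm obl}\gtrsim\min\{T,\sqrt{(1+K/M)T}+1/(Mc)\}$. For i.i.d. uniformly random connected graphs, both statements hold with $1/(Mc)$ deleted.*

**Remark (Comparison with previous work).** On a fixed graph of diameter $d$, all $h_s$ are $0$ or $1$. One end of a diametral pair is at distance at least $d/2$ from half of the clients, so $\Lambda$ has order $\min\{T,\sqrt{dT}\}$. This is the graph-by-graph form of the rate of Qiu et al. (2026).

On E-R graphs with $Mc\le1$, we have $D\gtrsim1/(Mc)$. Treating the network as a delay then gives a term $\sqrt{T/(Mc)}$. Theorem 4 replaces it by $\sqrt T+1/(Mc)$, and Theorem 3 shows that no such improvement is possible if the adversary sees the graphs.

In the model of Corollary 1, a Chernoff bound along shortest paths gives $D\lesssim(d+\ln(MT))/c$. The network term in Theorem 2 is thus $O((d+\ln(MT))\ln K/c)$ per client. The general bound of Liu et al. (2025) has $O(M\ln T/(c\lambda)+KM\ln(MT)/c)$ per client, where $\lambda$ is the algebraic connectivity of $H$.

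### 3.3 Other Performance Measures

**Communication cost.** Our lower bounds allow unlimited messages and shared randomness. The algorithms for Theorems 1–3 relay all records, so their messages are longer than the gossip messages of Qiu et al. (2026). Theorem 4 uses messages of the same order as theirs.

**Complexity.** General polls are computed in advance from a flow problem, whose size may be exponential in $M$. The algorithm of Theorem 4 needs no flow computation.

## 4 Conclusions and Future Work

Against an oblivious adversary, the cost of a random network is determined by the chance that news arrives early. For independent edges we have found the minimax regret, up to logarithms, in all three reward models.

For dependent edges and $T<D^2$, the additive $D$ in Theorem 1 may be unnecessary, and we leave that range open. We also do not know whether $\Lambda$ is attainable when the law is unknown, or with short messages on every network.

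## References

- J. Achddou, N. Cesa-Bianchi, H. Qiu (2024). Distributed online optimization with stochastic agent availability. arXiv:2411.16477.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- S. Boyd, A. Ghosh, B. Prabhakar, D. Shah (2006). Randomized gossip algorithms. *IEEE Trans. Inf. Theory*.
- L. E. Celis, P. Krafft, N. Vishnoi (2017). A distributed learning dynamics in social groups. *PODC*.
- J. Chen, G. Valiant, P. Valiant (2020). Worst-case analysis for randomly collected data. *NeurIPS*.
- A. Drucker (2013). High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory*.
- E. Even-Dar, S. Mannor, Y. Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.
- D. Horvitz, D. Thompson (1952). A generalization of sampling without replacement from a finite universe. *JASA*.
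- P. Joulani, A. György, C. Szepesvári (2013). Online learning under delayed feedback. *ICML*.
- M. Kapralov, R. Panigrahy (2011). Prediction strategies without loss. *NeurIPS*.
- T. Lancewicki, S. Segal, T. Koren, Y. Mansour (2021). Stochastic multi-armed bandits with unrestricted delay distributions. *ICML*.
- J. Lei, P. Yi, Y. Hong, J. Chen, G. Shi (2020). Online convex optimization over Erdős–Rényi random networks. *NeurIPS*.
- J. Liu, H. Qiu, L. Yang, M. Xu (2025). Distributed multi-agent bandits over Erdős–Rényi random networks. arXiv:2510.22811.
- Z. Peng (2026). Adapting to decision-relevant non-stationarity in decentralized heterogeneous bandits. arXiv:2609.16824.
- H. Qiu, M. Zhang, N. Cesa-Bianchi (2026). Near-optimal regret for distributed adversarial bandits: a black-box approach. arXiv:2602.06404.
- K. Schlag (1998). Why imitate, and if so, how? *J. Econ. Theory*.
- S. Szarek (1976). On the best constants in the Khinchin inequality. *Studia Math.*
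- Y. Wan, T. Wei, M. Song, L. Zhang (2024). Nearly optimal regret for decentralized online convex optimization. *COLT*.
- M. Weinberger, E. Ordentlich (2002). On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory*.
- M. Xu, D. Klabjan (2023a). Decentralized randomly distributed multi-agent multi-armed bandit with heterogeneous rewards. *NeurIPS*; arXiv:2306.05579.
- M. Xu, D. Klabjan (2023b). Regret lower bounds in multi-agent multi-armed bandit. arXiv:2308.08046.
- S. Yang, W. Yang, W. Jiang, Y. Wan, L. Zhang (2026). Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334.
- J. Yi, M. Vojnović (2023). Doubly adversarial federated bandits. *ICML*.
- Z. Zhu, J. Zhu, J. Liu, Y. Liu (2021). Federated bandit: a gossiping approach. *SIGMETRICS*.

## Appendix A. Proof of Results in Section 3.2

### A.1 Lemmas and Propositions

**Lemma 1.** *Let $S$ be a random subset of $[M]$, let $V>0$, and put*
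$$\alpha=\max_{A\subseteq[M]}\Big(\frac{|A|}M-V\,\mathbb P(S\cap A\ne\emptyset)\Big).$$
*There are vectors $w(S)\ge0$, supported on $S$ and with $|w(S)|_1\le V$, whose mean $y$ satisfies $y_j\le1/M$ for all $j$ and $\sum_j(1/M-y_j)\le\alpha$.*

*Proof.* Build a flow network with a node for each client $j$ and for each set $U$ with $\mathbb P(S=U)>0$. Join the source to $j$ with capacity $1/M$. Join $j$ to each $U\ni j$ with infinite capacity, and join $U$ to the sink with capacity $V\,\mathbb P(S=U)$.

Consider a finite cut whose source side contains exactly the clients in $A$. That side also contains every $U$ meeting $A$, so the capacity is at least
$$1-|A|/M+V\,\mathbb P(S\cap A\ne\emptyset)\ge1-\alpha.$$
By the max-flow min-cut theorem, there is a flow $\varphi$ of value at least $1-\alpha$. Take $w_j(U)=\varphi(j,U)/\mathbb P(S=U)$. ∎

**Proposition 1.** *Polls satisfying (2) exist for all $m$ and $1\le s<T$.*

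*Proof.* Apply Lemma 1 with $S=S_m[1,s]$ and $V=2+\Lambda/s$. Suppose that a set $A$ has $a:=|A|/M>Vh$, where $h=h_s(A,m)$. Then $h<1/2$ and $a(s+1)/h>\Lambda$. Definition (1), used at $s+1$, forces $a\sqrt{(s+1)T}\le\Lambda$. Hence $\alpha\le\Lambda/\sqrt{sT}$. ∎

For a distribution $p$ on $[K]$, write
$$\langle x,y\rangle_p=\sum_ip(i)x_iy_i-(p\cdot x)(p\cdot y),\qquad\|x\|_p^2=\langle x,x\rangle_p.$$
This covariance form is positive semidefinite, and $\|x\|_p\le a/2$ for $x\in[0,a]^K$. Put $Y_b=\sum_{t\in I_b}r(t)$.

The *ideal process* is Algorithm 1 with the distributions $p_b$ of (4) supplied by an oracle that sees all probes. For a fixed reward table, its probes and its distributions $p_b$ are independent of the graphs.

The real and ideal processes coincide if, in every complete block, every client reaches every other. By stationarity and a union bound, this fails with probability at most $1/T$. The two regrets therefore differ by at most $1$.

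**Lemma 2.** *Fix a reward table and suppose $\eta B\le1$. In the ideal process, every arm $i$ satisfies*
$$\mathbb E\sum_b(e_i-p_b)\cdot Y_b\le\frac{2\ln K}\eta+\frac{2\eta KT}M+\eta\,\mathbb E\sum_b\|Y_b\|_{p_b}^2.$$

*Proof.* Let $z_b(k)=\hat\ell_b(k)-(|I_b|-p_b\cdot Y_b)$. Replacing $\hat\ell_b$ by $z_b$ does not change the update, and $\eta z_b(k)\ge-1$. Since $e^{-x}\le1-x+x^2$ for $x\ge-1$,
$$\ln\sum_kp_b(k)e^{-\eta z_b(k)}\le-\eta\,p_b\cdot z_b+\eta^2\sum_kp_b(k)z_b(k)^2.$$
Over the blocks of one parity, the left sides telescope to at least $-\ln K-\eta\sum_bz_b(i)$. Adding the two parities gives
$$\sum_b(p_b-e_i)\cdot z_b\le\frac{2\ln K}\eta+\eta\sum_b\sum_kp_b(k)z_b(k)^2.$$
Condition on the probes of earlier blocks. The mean of $z_b(k)$ is $p_b\cdot Y_b-Y_b(k)$. Also, $\hat\ell_b(k)$ is a sum of $M|I_b|$ independent terms, each with second moment at most $2/(M^2p_b(k))$. So the conditional mean of $\sum_kp_b(k)z_b(k)^2$ is at most $\|Y_b\|_{p_b}^2+2K|I_b|/M$. Taking expectations proves the claim. ∎

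The next lemma shows that imitation recovers the last term of Lemma 2, despite the bias of the polls.

**Lemma 3.** *Fix $p$ and an interval $I$ of length $n\le B$. Let $g_t\in[0,1]^K$ for $t\in I$. For $u\in I$ and each power of two $s<n$, let $\beta_u^s\in[0,\Lambda/\sqrt{sT}]^K$. Then*
$$Q:=\sum_{\substack{u,t\in I\\u<t}}f(t-u)\big\langle g_u-\beta_u^{s(t-u)},\,g_t\big\rangle_p\ \ge\ \frac18\Big\|\sum_{t\in I}g_t\Big\|_p^2-\frac{L^4\Lambda^2n}{2T}.$$

*Proof.* Drop the subscript $p$, and set $g_t=0$ outside $I$. Define
$$N_k=\Big(\sum_{v\in\mathbb Z}\|g_{v+1}+\dots+g_{v+k}\|^2\Big)^{1/2},\qquad\mathcal E=\sum_{s\in\mathcal L}\frac{N_s^2}s.$$
Two steps $u,t$ lie together in $(s-|t-u|)_+$ windows of length $s$. Hence $\mathcal E=\sum_{u,t}f(|t-u|)\langle g_u,g_t\rangle$. Since $f(0)=L$ and $\|g_t\|^2\le1/4$,
$$\sum_{u<t}f(t-u)\langle g_u,g_t\rangle\ge\frac{\mathcal E}2-\frac{Ln}8.\tag{5}$$
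At least $B$ windows of length $2B$ contain all of $I$, so
$$\mathcal E\ge\frac12\Big\|\sum_tg_t\Big\|^2.\tag{6}$$

By the triangle inequality, $N_{k+k'}\le N_k+N_{k'}$. Write $k\le B$ as a sum of distinct powers of two $s_1,s_2,\dots$. Cauchy–Schwarz gives
$$N_k\le\sum_lN_{s_l}\le\Big(\sum_ls_l\Big)^{1/2}\Big(\sum_l\frac{N_{s_l}^2}{s_l}\Big)^{1/2}\le\sqrt{k\mathcal E}.\tag{7}$$

Now fix a power of two $s<n$. On $[s,2s)$, the function $f$ is nonnegative and nonincreasing. It is therefore a nonnegative combination of the indicators of $[s,s+k)$, $1\le k\le s$, with total weight $f(s)\le L$. For each such $k$, Cauchy–Schwarz and (7) give
$$\sum_{u\in I}\langle\beta_u^s,\ g_{u+s}+\dots+g_{u+s+k-1}\rangle\le\frac{\Lambda}{2\sqrt{sT}}\sqrt n\,N_k\le\frac\Lambda2\sqrt{\frac{n\mathcal E}T}.$$
There are at most $L$ values of $s$. All the terms involving $\beta$ therefore subtract at most
$$\frac{L^2\Lambda}2\sqrt{\frac{n\mathcal E}T}\le\frac{\mathcal E}4+\frac{L^4\Lambda^2n}{4T}.$$
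Finally, $Ln/8\le L^4\Lambda^2n/(4T)$, because $\Lambda^2\ge T/4$ and $L\ge2$. With (5), this gives $Q\ge\mathcal E/4-L^4\Lambda^2n/(2T)$. Now apply (6). ∎

Define the *crossing time*
$$\Gamma=\min\{s\ge0:\ h_s(A,m)>1/2\text{ for all }m\text{ and all }|A|\ge M/4\}.$$
It is at least $1$ and may be infinite.

**Proposition 2.** *For independent edges, $D\le4\Gamma\lceil13\ln(MT)\rceil$.*

*Proof.* Assume that $\Gamma$ is finite.

*Step 1: choosing a sender.* For each $m$, apply Lemma 1 to $S=S_m[1,\Gamma]$ with $V=2$. Sets of size at least $M/4$ contribute negative values, so $\alpha\le1/4$. Let $y^m$ be the resulting mean vector.

Given $S$, choose $J(m)=j$ with probability $w_j(S)/2$, and assign the remaining probability to $m$. Then $J(m)\in S_m[1,\Gamma]$ and $\mathbb P(J(m)=j)\ge y_j^m/2$. For any two clients, $\sum_j\min\{y_j^m,y_j^{m'}\}\ge1/2$. So the laws of $J(m)$ and $J(m')$ are within total variation distance $3/4$.

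*Step 2: a common sender.* Let $x_0(m)=e_m\in\mathbb R^M$. Stage $k$ uses the next two intervals of $\Gamma$ steps to produce independent copies $J,J'$ of the random map above. Set
$$x_k(m)=\tfrac12x_{k-1}(J(m))+\tfrac12x_{k-1}(J'(m)).$$
This is a probability vector supported on $S_m[1,2k\Gamma]$. Let $\delta_k=\max_{m,m'}\mathbb E|x_k(m)-x_k(m')|_2^2$, so $\delta_0=2$.

Put $U=x_{k-1}(J(m))-x_{k-1}(J(m'))$ and $\bar U=\mathbb E[U\mid x_{k-1}]$. The maps $J,J'$ are independent of each other and of $x_{k-1}$. Thus
$$\mathbb E|x_k(m)-x_k(m')|_2^2=\tfrac12\mathbb E|U|_2^2+\tfrac12\mathbb E|\bar U|_2^2,\qquad\mathbb E|U|_2^2\le\delta_{k-1}.$$
By Step 1, $\bar U$ is a combination of differences $x_{k-1}(j)-x_{k-1}(j')$ with deterministic nonnegative weights of total at most $3/4$. Hence $\mathbb E|\bar U|_2^2\le\frac9{16}\delta_{k-1}$, and $\delta_k\le2(25/32)^k$.

Probability vectors with disjoint supports have squared distance at least $4/M$. With $s=2k\Gamma$, Markov's inequality gives
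$$\mathbb P\big(S_m[1,s]\cap S_{m'}[1,s]=\emptyset\big)\le M(25/32)^k.\tag{8}$$

*Step 3: flooding.* The graphs are i.i.d. and undirected, so we may reverse time. Thus (8) also bounds the probability that the sets reached from $m$ and from $m'$ in $s$ steps are disjoint.

Let $F_t$ and $F_t'$ be the sets reached from $m$ and $m'$ in $t$ steps under two independent copies $(G_t)$ and $(G_t')$ of the network. Form $G_t''$ by taking from $G_t$ the status of all pairs with an endpoint in $F_{t-1}$, and from $G_t'$ the status of all other pairs. Since edges are independent, $(G_t'')$ is again a copy of the network.

Suppose $F_s\cap F_s'=\emptyset$. Then for $t\le s$, neither $G_t$ nor $G_t'$ has an edge between $F_{t-1}$ and $F_{t-1}'$. By induction, $F_t$ and $F_t'$ are also the sets reached from $m$ and $m'$ under $(G_t'')$. Therefore $\mathbb P(F_s\cap F_s'=\emptyset)\le M(25/32)^k$.

Finally, consider the set reached from $m$ in $[1,s]$ and the set $S_{m'}[s+1,2s]$. They are independent and are distributed as $F_s$ and $F_s'$. If they meet, then $m$ reaches $m'$ in $[1,2s]$. A union bound over pairs gives failure probability at most $M^3(25/32)^k$. This is at most $T^{-2}$ for $k=\lceil13\ln(MT)\rceil$. ∎

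**Lemma 4.** *For every network, $R^{\rm sto}\gtrsim\min\{T,R_0\}$.*

*Proof.* Every single player with $n$ pulls has pseudo-regret $\gtrsim\min\{n,\sqrt{Kn}\}$ on some $K$-armed Bernoulli instance (Auer et al., 2002, Theorem 5.1 and its proof). When all clients have the same reward distributions, a single player can simulate the whole system with $n=MT$ pulls. Some client bears at least a $1/M$ share of that regret. ∎

### A.2 Proof of Theorems

**Proof of Theorem 1, upper bound.** Assume $D<\infty$ and work in the ideal process. Fix a client $m$ and a block $b$. Condition on the probes of earlier blocks, which fixes $p=p_b$ and does not change the law of the graphs.

For $u\in I_b$, we have $\mathbb EX_u^j(i)=\frac12p(i)r_i^j(u)$. Hence, for any vector $x$,
$$\mathbb E\big[X_u^j\cdot x-|X_u^j|_1\,p\cdot x\big]=\tfrac12\langle r^j(u),x\rangle_p.\tag{9}$$
The poll weights depend only on the graphs, so they are independent of the $X_u^j$. By stationarity, every $s$-step poll in (3) has the same mean $y^s$. By (2),
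$$\sum_jy_j^s\,r^j(u)=r(u)-\beta_u^s,\qquad\text{where }\beta_u^s\in[0,\Lambda/\sqrt{sT}]^K.$$

At step $t$, the client imitates with probability $1/2$, independently of $Z$. Its reward then exceeds $p\cdot r(t)$ by $Z\cdot r(t)-|Z|_1\,p\cdot r(t)$ on average. By (3) and (9), its expected reward in the block is $p\cdot Y_b+\frac\gamma4Q$, where $Q$ is as in Lemma 3 with $g_t=r(t)$. Since $\gamma=32\eta$, this is at least
$$p_b\cdot Y_b+\eta\|Y_b\|_{p_b}^2-4\eta L^4\Lambda^2|I_b|/T.$$
Sum over blocks and apply Lemma 2 to the best arm. The terms $\|Y_b\|_{p_b}^2$ cancel. Returning to the real process,
$$R_T^m\le\frac{2\ln K}\eta+\frac{2\eta KT}M+4\eta L^4\Lambda^2+1\le4R_0\sqrt{\ln K}+64L(2B+L\Lambda)\ln K+\frac{L^2\Lambda}8+1.$$
The claim follows from $B\le2D$ and $L\le\log_2(8D)$. If $T\ge D^2$, then $D\le2\Lambda$. ∎

**Proof of Theorem 1, lower bound.** By Lemma 4, it suffices to prove $R^{\rm obl}\ge\Lambda/23$. We use blocks of repeated signs, as in lower bounds for fixed delays (Weinberger and Ordentlich, 2002; Wan et al., 2024). We stop before leaked information outweighs their fluctuation.

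Let $m,A,s$ attain (1). Put $a=|A|/M$ and $h=h_{s-1}(A,m)$. Take $n\le T/s$ consecutive intervals of length $s$ and independent uniform signs $\sigma_1,\dots,\sigma_n$. During interval $b$, give each $j\in A$ the rewards
$$r_1^j(t)=\frac{1+\sigma_b}2,\qquad r_i^j(t)=\frac{1-\sigma_b}2\quad(i\ne1).\tag{10}$$
All other rewards equal $1/2$. The best arm earns $\frac T2+\frac{as}2|\sum_b\sigma_b|$.

Let interval $b$ start at $u$, and let $t$ be one of its steps. Call $m$ *uninformed* at $t$ if $S_m[u,t-1]\cap A=\emptyset$. This event depends only on the graphs and has probability at least $1-h$. On this event, flipping $\sigma_b$ while keeping everything else fixed does not change $a_m^t$. So the expected reward at $t$ is at most $\frac12+\frac{ah}2$. Averaging over signs,
$$R^{\rm obl}\ge\frac{as}2\Big(\mathbb E\Big|\sum_{b=1}^n\sigma_b\Big|-nh\Big).$$

If $h>1/\sqrt8$, take $n=1$. Since $h\le1/2$, the bound is at least $as/4\ge as/(4\sqrt8\,h)\ge\Lambda/23$.

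Otherwise take $n=\lfloor\min\{T/s,1/(8h^2)\}\rfloor\ge1$. Then $nh\le\sqrt{n/8}$. Khinchin's inequality gives $\mathbb E|\sum_b\sigma_b|\ge\sqrt{n/2}$ (Szarek, 1976). The bound is therefore at least
$$\frac{as}2\sqrt{\frac n8}\ge\frac a8\min\Big\{\sqrt{sT},\frac s{\sqrt8\,h}\Big\}\ge\frac\Lambda{23}.\qquad∎$$

**Proof of Theorem 2.** Assume $D\le T$, since the bound is otherwise trivial. Use blocks of length $D$, and put $\theta=2\ln(MKT)$.

At each step of block $b$, each client independently pulls a uniform arm from an active set $\mathcal A_b$. Initially $\mathcal A_1=\mathcal A_2=[K]$. Let $\nu_b=\sum_{b'\le b}MD/|\mathcal A_{b'}|$. For $i\in\mathcal A_b$, let $\hat\mu_i(b)$ be the total reward observed from arm $i$ by all clients through block $b$, divided by $\nu_b$.

If $\nu_b<\theta$, set $\mathcal A_{b+2}=\mathcal A_{b+1}$. Otherwise set
$$\mathcal A_{b+2}=\Big\{i\in\mathcal A_{b+1}:\ \hat\mu_i(b)\ge\max_{k\in\mathcal A_{b+1}}\hat\mu_k(b)-6\sqrt{\theta/\nu_b}\Big\}.$$
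As before, at a cost of $1$ in regret, we may assume that an oracle supplies these sets.

Fix an arm $i$ and $|\lambda|\le1$. A pull in block $b$ contributes some $X\in[0,1]$ to the total of arm $i$, with $\mathbb EX^2\le1/|\mathcal A_b|$. Thus $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/|\mathcal A_b|}$, conditionally on earlier blocks. It follows that
$$\exp\big(\lambda\nu_b(\hat\mu_i(b)-\mu_i)-\lambda^2\nu_b\big),$$
stopped when $i$ is eliminated, is a supermartingale over complete blocks.

Apply Ville's inequality for all arms and all $\lambda=\pm2^{-l}$ with $0\le l\le\lceil\log_2(MT)\rceil$. With probability at least $1-1/T$, all these supermartingales stay below $e^\theta$. When $\nu_b\ge\theta$, choose $|\lambda|\in(\frac12\sqrt{\theta/\nu_b},\sqrt{\theta/\nu_b}]$. This gives $|\hat\mu_i(b)-\mu_i|\le3\sqrt{\theta/\nu_b}$ for all $i\in\mathcal A_b$.

On this event, a best arm is never eliminated. An arm with $\Delta_i>0$ is absent from $\mathcal A_{b+2}$ once $\nu_b>144\theta/\Delta_i^2$. Let $b(i)$ be the last block in which $i$ is active. A client's probabilities of pulling $i$ then sum to at most
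$$\frac{144\theta}{M\Delta_i^2}+\frac{2D}{|\mathcal A_{b(i)}|}.$$
Ordering the arms by $b(i)$ shows that $\sum_i1/|\mathcal A_{b(i)}|\le1+\ln K$. Hence, for every $x\ge0$,
$$R_T^m\le xT+\sum_{i:\Delta_i>x}\frac{144\theta}{M\Delta_i}+2D(1+\ln K)+2.$$
Take $x=0$ and $x=12\sqrt{K\theta/(MT)}$. ∎

**Proof of Theorem 3.** Let $s=\min\{\Gamma,T\}$. There are $m$ and $A$ with $a=|A|/M\ge1/4$ and $h_{s-1}(A,m)\le1/2$. By (1) and Proposition 2,
$$\Lambda\ge s/4,\qquad s\gtrsim\min\{D,T\}/\ln(MT).\tag{11}$$
Lemma 4 supplies the term $R_0$ in each lower bound. Every regret is at most $T$.

*Oblivious rewards.* If $D\le T$, substitute $D\lesssim\Lambda\ln(MT)$ into Theorem 1. If $D>T$, then (11) gives $T\lesssim\Lambda\ln(MT)$, so the trivial upper bound suffices.

*Stochastic rewards.* The upper bound is Theorem 2. For the lower bound, use (10) with one sign for the whole horizon. At each of the first $s$ steps, client $m$ is uninformed with probability at least $1/2$. It then pulls an arm of gap $a$ with probability $1/2$. So $R^{\rm sto}\ge s/16$, and (11) applies.

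*Graph-aware rewards.* For the upper bound, assume $D\le T$. Run Algorithm 1 with $\gamma=0$ and
$$\eta=\min\Big\{\frac1B,\sqrt{\frac{\ln K}{T(B+K/M)}}\Big\}.$$
Conditioning on the graphs fixes the reward table, so Lemma 2 applies to the ideal process. Since $\|Y_b\|_{p_b}^2\le B|I_b|/4$, the regret is $\lesssim(R_0+\sqrt{DT})\ln K$.

For the lower bound, use (10) on $n=\lfloor T/s\rfloor$ intervals, with one change. At every step at which $m$ is not uninformed, set all rewards to $1/2$. This rule uses only past graphs. The expected reward of client $m$ is now exactly $T/2$.

Let $\tau_b$ count the uninformed steps of interval $b$. These counts are independent of the signs and have a common mean of at least $s/2$. By Jensen's inequality over the graphs,
$$R^{\rm aw}\ge\frac a2\,\mathbb E\Big|\sum_b\sigma_b\tau_b\Big|\ge\frac{as}4\sqrt{\frac n2}\ge\frac{\sqrt{sT}}{32}.$$
Again (11) applies. ∎

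**Proof of Corollary 1.** Here $C$ denotes constants depending only on $M$. Put $x=(Tc^{2d})^{-1/(2d-1)}$ and
$$\Psi=\sqrt{xT}=x^{1-d}c^{-d}=T^{\frac{d-1}{2d-1}}c^{-\frac d{2d-1}}.$$

A term of (1) with $s\le\max\{x,2d\}$ is at most $\Psi+\sqrt{2dT}$. For larger $s$, take a path of length at most $d$ from $A$ to $m$. Assign its edges consecutive intervals of $\lfloor(s-1)/d\rfloor\ge s/(2d)$ steps. This shows that
$$h:=h_{s-1}(A,m)\ge\big(1-e^{-sc/(2d)}\big)^d.$$
The condition $h\le1/2$ forces $sc\le C$, and then $h\ge(sc)^d/C$. Thus $s/h\le Cs^{1-d}c^{-d}\le C\Psi$. Together with $\Lambda\le T$, this proves the upper bound.

For the lower bound, take $j,m$ at distance $d$ and $A=\{j\}$. If $j$ reaches $m$, then every edge of some simple path between them has appeared. So $h\le M!\,(sc)^d$ whenever $sc\le1$.

Let $s=\lfloor\min\{x,T\}/(2\,M!)\rfloor$, and note that $\min\{x,T\}\le1/c$. If $s=0$, then $\min\{\Psi,T\}\le C\sqrt T\le2C\Lambda$. Otherwise $h\le1/2$, and
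$$\sqrt{sT}\ge\min\{\Psi,T\}/C,\qquad s/h\ge s^{1-d}c^{-d}/M!\ge\Psi/M!.$$
In both cases $\Lambda\ge\min\{\Psi,T\}/C$. Combine this with $\Lambda\ge\sqrt T/2$. ∎

**Proof of Theorem 4.** Both laws are invariant under permutations of the clients. Let $\pi$ be the probability that a given client has a neighbor.

*Averaging.* We use the standard second-moment analysis of gossip (Boyd et al., 2006). For adjacent $m,j$, let $W_{mj}=1/(2\max\{\deg m,\deg j\})$. The other off-diagonal entries are zero, and the diagonal makes the row sums $1$. The diagonal entries are at least $1/2$, so $0\preceq W\preceq I$.

Put $\kappa=M\,\mathbb EW_{12}$. By symmetry, $\mathbb EW=I-\kappa(I-\mathbf 1\mathbf 1^\top/M)$. Since $W^2\preceq W$,
$$\mathbb E|Wx|_2^2\le(1-\kappa)|x|_2^2\qquad\text{for }x\perp\mathbf 1.\tag{12}$$
Also $(M-1)\mathbb EW_{12}\le\pi/2$, so $\kappa\le\pi$.

In an E-R graph, given the edge $\{1,2\}$, the larger of the two degrees has mean at most $1+2Mc$. Jensen's inequality gives $\kappa\ge Mc/(2+4Mc)$. In a uniform connected graph, each edge has probability at least $1/2$, because adding an edge preserves connectivity. There $\kappa\ge1/4$.

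*The slow part.* Use the probes and the update (4), with
$$B=\Big\lceil\frac{6\ln(MKT)}\kappa\Big\rceil,\qquad\eta=\min\Big\{\frac1{16B},\sqrt{\frac{\ln K}{(1+K/M)T}}\Big\},\qquad\gamma=8\eta.$$
Assume $B\le T$, since the bound is otherwise trivial. In (4), replace each observed loss $1-r_i^j(t)$ by an independent bit with that mean. The proof of Lemma 2 is unchanged.

Each client now ends block $b$ with $K$ integer loss counts in $[0,B]$. During block $b+1$, the clients average these counts using the matrices $W$. They then multiply by $M$ and round to the nearest integer. By (12) and Markov's inequality, all clients recover all sums exactly, except with probability at most
$$4KM^3B^2e^{-\kappa B}\le T^{-2}.$$
So we may again pass to the ideal process at a cost of $1$.

*The fast part.* If client $m$ has a neighbor at step $u$, it chooses a client $J_u$. It takes itself with probability $1/M$, and a uniform neighbor otherwise. By symmetry, each client is chosen with overall probability $\pi/M$. Replace (3) by
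$$Z=\frac\gamma\pi\sum_uX_u^{J_u},$$
where the sum is over the earlier steps of the current block at which $m$ had a neighbor. If $|Z|_1>1$, the client uses $p_b$ in place of $q$. A message consists of the $K$ numbers being averaged, the sender's degree, and the arm and value specifying its current $X$.

The event $|Z|_1>1$ requires more than $2\pi B$ steps with a neighbor in one block. By a Chernoff bound, its probability is at most $e^{-\pi B/3}\le T^{-2}$. Always $|Z|_1\le1/\pi\le T$. Ignoring this exception therefore changes the total expected reward by at most $1$.

By (9), the expected gain from imitation in block $b$ is then
$$\frac\gamma4\sum_{\substack{u,t\in I_b\\u<t}}\langle r(u),r(t)\rangle_{p_b}=\eta\Big(\|Y_b\|_{p_b}^2-\sum_{t\in I_b}\|r(t)\|_{p_b}^2\Big)\ge\eta\|Y_b\|_{p_b}^2-\frac{\eta|I_b|}4.$$
Lemma 2 now gives
$$R_T^m\le\frac{2\ln K}\eta+\eta T\Big(\frac14+\frac{2K}M\Big)+2\le4\sqrt{\Big(1+\frac KM\Big)T\ln K}+32B\ln K+2.$$
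The bounds on $\kappa$ yield both upper bounds.

*The lower bound.* Theorem 1 and $\Lambda\ge\sqrt T/2$ give the square-root term in both models. For E-R graphs, take $A=[M]\setminus\{m\}$ and $s=\min\{T,1+\lfloor1/(2Mc)\rfloor\}$. Then $h_{s-1}(A,m)\le(s-1)Mc\le1/2$. Hence $\Lambda\ge s/2\gtrsim\min\{T,1/(Mc)\}$. ∎
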